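\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\E}{\mathop{\mathbf{E}}\nolimits}
\newcommand{\Prob}{\mathop{\mathbf{Prob}}\nolimits}
\newcommand{\idm}{\mathbf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Kashin Decompositions Cannot Be Tested Efficiently under Randomized ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Compressed Sensing, Kashin Decomposition, Hardness of Approximation.}
\subjclass[2020]{94A12, 46B07, 68Q17}

\begin{abstract}
Under the randomized exponential time hypothesis, no polynomial time algorithm distinguishes a Kashin decomposition of $\reals^n$, with an absolute constant, from an orthogonal splitting in which one half has distortion at least $n^{1/(\log\log n)^C}$. Under the gap version of this hypothesis, for each polynomial time bound there is a $c>0$ such that Kashin decompositions cannot be distinguished, within that time, from splittings in which one half contains a nonzero vector of cardinality at most $n^{1-c}$.
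\end{abstract}
\maketitle

\section{Introduction}
Suppose a signal $x_0\in\reals^n$ is observed through a full rank matrix $A\in\reals^{m\times n}$ and decoded by the linear program
\begin{equation}\label{eq:l1}
\begin{array}{ll}
\mbox{minimize} & \|x\|_1\\
\mbox{subject to} & Ax=Ax_0.
\end{array}
\end{equation}
The quality of this decoder is controlled by the nullspace $E$ of $A$. We write $\|x\|_{L_p}=n^{-1/p}\|x\|_p$ and define the {\em distortion}
\[
\Delta(E)=\max_{x\in E\setminus\{0\}}\frac{\|x\|_{L_2}}{\|x\|_{L_1}},
\]
with $\Delta(\{0\})=1$. We call $(E,E^\perp)$ a {\em $K$-Kashin decomposition} if $\dim E=n/2$ and both subspaces have distortion at most $K$. For a suitable absolute constant $K$, a random subspace has this property with high probability \citep{Kash77}. Problem~\eqref{eq:l1} then recovers every signal with fewer than $n/(4K^2)$ nonzero coefficients \citep{Kash07}.

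Can a given decomposition be checked efficiently? This question is discussed by \citet[\S4.1]{Szar10} and motivates the relaxations of \citet{dAsp11}. On a $K$-Kashin decomposition, these relaxations prove $\Delta(E)\leq\sqrt{K}\,n^{1/4}$, and they cannot improve on the order $n^{1/4}$. That paper compares this loss with oracle lower bounds for general convex bodies, and leaves open whether the special structure of sections of the $\ell_1$ ball allows a much better test.

We show that every efficient test must lose an almost polynomial factor, assuming the randomized exponential time hypothesis (ETH, recalled in \S\ref{ss:formulas}). Let $d(E)\leq\Delta(E)$ be the Banach--Mazur distance from $(E,\|\cdot\|_1)$ to a Euclidean space of the same dimension, and set
\begin{equation}\label{eq:g}
g(n)=n^{1/(\log\log n)^C},
\end{equation}
where $C$ is a large absolute constant. There is an absolute constant $K$ for which the following hold.
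\begin{itemize}
\item Under randomized ETH, no polynomial time algorithm distinguishes $K$-Kashin decompositions from splittings with $d(E)\geq g(n)$ (Theorem~\ref{th:eth}).
\item Under randomized Gap-ETH, for each polynomial time bound there is a $c>0$ such that no algorithm obeying this bound distinguishes $K$-Kashin decompositions from splittings where $E$ contains a nonzero vector of cardinality at most $n^{1-c}$ (Theorem~\ref{th:gap}).
\end{itemize}
Under randomized ETH, we also obtain gaps of size $g(n)$ for the $\ell_2/\ell_p$ distortion for every fixed $1\leq p<2$, for the $2\to q$ norm for every fixed $q>2$, and for testing whether a section of dimension at most $\sqrt n$ is almost isometric to a Euclidean ball (\S\ref{ss:other}). All these are worst case statements. We do not reach the exponent $1/4$, and we do not prove NP-hardness.

The closest earlier result is due to \citet{Bhat26}, who shows that $\Delta(E)$ cannot be approximated within $2^{(\log n)^{1-\epsilon}}$ unless NP has randomized quasipolynomial time algorithms. His assumption is weaker than ours. His theorem bounds the ratio between two values of the distortion, but does not make the smaller one a constant, so it does not rule out a test for Kashin decompositions. Arbitrarily large constant gaps with a bounded smaller side were known under the small set expansion hypothesis, for hypercontractive norms \citep{Bara12}, and the same hypothesis gives hardness for restricted isometry constants \citep{Nata14}. Under ETH, \citet{Bara12} showed that the $2\to4$ norm is hard to approximate within $2^{(\log n)^{1/2-\epsilon}}$. The restricted isometry and nullspace properties are NP-hard to check \citep{Band13,Till14}, the former even approximately \citep{Weed18}. Evidence for average case hardness comes from planted subgraph assumptions \citep{Koir14,Wang16}.

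The difficulty in reaching bounded distortion is that a reduction must create a sparse vector from a satisfying assignment without creating any other. We proceed in three steps. We first map a formula to a space of tensors. This space contains a rank one tensor if the formula is satisfiable, and all its elements are robustly entangled if the formula is far from satisfiable. Next, we evaluate tensors on a random rank one tensor, and show that entanglement makes the result slightly less concentrated, by a factor which is exponential in the number of tensor factors. Finally, we add up a carefully chosen number of independent evaluations. This number is large enough for the central limit theorem to apply to every entangled tensor, and too small for it to apply to the rank one tensor.

Several ingredients come from quantum information. Storing assignments in unentangled states of small dimension goes back to \citet{Blie09} and \citet{Aaro09}. Testing for product states is studied by \citet{Harr13} and is linked to matrix norms by \citet{Bara12}. Measuring a few factors in order to decouple the others is an idea of \citet{Bran16}, and the entropy of a random measurement is analyzed by \citet{Jozs94}. The form of~\eqref{eq:g} and the use of nearly linear size PCPs follow the work of \citet{Manu17} on dense subgraphs. Sums of randomly sampled coordinates also appear in the reduction of \citet{Bhat26}.

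\section{Tensor constraints}
We start by turning a formula into a linear space of tensors. Logarithms are natural, and $\|\cdot\|_2$ is the Euclidean norm of the coefficients of a vector, tensor or multilinear form.

\subsection{Formulas}\label{ss:formulas}
{\em Randomized ETH} states that, for some $c_*>0$, no randomized algorithm with error at most $1/3$ decides the satisfiability of 3-CNF formulas with $L$ clauses in time $O(2^{c_*L})$. Counting clauses or variables gives equivalent statements \citep{Impa01}.

Below, a {\em formula} has $N$ clauses of three literals, and each variable occurs in at most five clauses. For a rational $\gamma\in(0,1)$, it is {\em $\gamma$-unsatisfiable} if every assignment violates at least $\gamma N$ clauses. We use the following form of the PCP theorem.

\begin{theorem}[\bf Nearly linear PCP]\label{th:pcp}
There are constants $a\geq1$ and $\gamma>0$, and a polynomial time reduction which maps a 3-CNF instance with $L$ clauses, $L$ large, to a formula with $L\leq N\leq L(\log L)^a$. This formula is satisfiable if the instance is, and is $\gamma$-unsatisfiable otherwise.
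\end{theorem}
\begin{proof}
This is the theorem of \citet{Dinu07}, followed by the linear size reduction to five occurrences in \citep{Feig98}. Taking disjoint copies ensures $N\geq L$.
\end{proof}

{\em Randomized Gap-ETH} states that, for some $\gamma,c_*>0$, no randomized algorithm with error at most $1/3$ distinguishes satisfiable from $\gamma$-unsatisfiable formulas in time $O(2^{c_*N})$ \citep{Dinu16,MaRa17}.

\subsection{Encoding assignments}
We store $\ell$ bits $z\in\{0,1\}^\ell$ in a vector $h(z)\in\{0,1\}^r$ whose first coordinate is one. The bits are read by linear forms $\lambda_1,\ldots,\lambda_\ell$ with coefficients in $\{0,1\}$, so that $\lambda_i(h(z))=z_i$. An encoding also comes with a random vector $u\in\reals^r$ and a number $H_0$, which are used from Section~\ref{s:moments} on. We need two encodings.

\begin{itemize}
\item {\em Gaussian encoding.} Here $\ell\geq2$, $r=\ell+1$ and $h(z)=(1,z)$. The forms $\lambda_i$ are coordinates, $u$ is a standard Gaussian vector, and $H_0=\E[\xi^2\log\xi^2]$ with $\xi\sim{\mathcal N}(0,1)$.
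\item {\em Walsh encoding.} Here $\ell=k^2$ with $k\geq1$, and $r=4^k$. Coordinates are indexed by $\F_2^k\times\F_2^k$, starting with $(0,0)$. We view $z$ as a $k\times k$ matrix over $\F_2$ and let $h(z)$ be the indicator of its graph $\{(\omega,z\omega):\omega\in\F_2^k\}$. The entry $z_{ij}$ is read by summing the coordinates $(e_j,\omega')$ with $\omega'_i=1$. The vector $u$ is uniform among the $2r$ signed basis vectors of length $\sqrt r$ and the $2r$ signed characters of $\F_2^{2k}$. We set $H_0=\frac12\log r$.
\end{itemize}
In both cases $r\geq\max(3,\ell)$, the vector $u$ is symmetric, and $\E[uu^T]=\idm$.

Fix a formula and an encoding with $\ell\leq N$. After adding unused variables, we split the variables into $\lceil3N/\ell\rceil$ blocks of size $\ell$. Each block receives three copies of $\reals^r$, which we call {\em factors}. The number of factors is
\begin{equation}\label{eq:t}
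t=3\lceil 3N/\ell\rceil,\qquad 9N/\ell\leq t\leq 12N/\ell.
\end{equation}
A {\em constraint} is a multilinear form on at most three factors. A tensor {\em satisfies} it if contracting the tensor with the form over these factors gives zero.

For each block, with variables $y,y',y''\in\reals^r$ in its three factors, we impose the constraints
\begin{equation}\label{eq:block}
y_iy'_j-y_jy'_i,\qquad y_iy''_j-y_jy''_i,\qquad (y_i-y_1)y'_i,\qquad i,j=1,\ldots,r.
\end{equation}
To the literal $z_i$ we associate the linear form $y_1-\lambda_i(y)$, and to its negation the form $\lambda_i(y)$. For each clause we impose the product of the forms of its three literals. The $j$th form acts on the $j$th factor of the block containing the $j$th literal, so the three factors are always distinct. Linear forms of literals have norm at most $\sqrt r$, and all constraints have norm at most $r^{3/2}$.

We let $V_0\subset(\reals^r)^{\otimes t}$ be the space of tensors satisfying all constraints. A rational basis of $V_0$ can be computed in time $r^{O(t)}$.

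Given a satisfying assignment, we place $h(z)/\|h(z)\|_2$ in the three factors of each block, where $z$ is the assignment of that block. The tensor product $\psi^*$ of these vectors is a unit tensor. It satisfies~\eqref{eq:block}, and the form of any true literal vanishes on it, hence $\psi^*\in V_0$.

\subsection{Unsatisfiable formulas}
A {\em density matrix} is a positive semidefinite matrix $\rho$ with unit trace, and we write $\delta(\rho)=1-\lambda_{\max}(\rho)$. If $\psi$ is a unit tensor and $\Psi$ is its flattening with rows indexed by the factor $v$, the {\em marginal} of $\psi$ on $v$ is the density matrix $\rho_v=\Psi\Psi^T$. We set
\begin{equation}\label{eq:eta}
\delta_0=10^{-6}r^{-11}\qquad\mbox{and}\qquad\eta=\gamma\delta_0/240.
\end{equation}
The next result shows that some factor stays entangled with the others even after many factors have been discarded.

\begin{proposition}\label{prop:entangled}
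Suppose the formula is $\gamma$-unsatisfiable, and remove fewer than $\gamma t/60$ factors. Let $\psi$ be a unit tensor on the remaining factors which satisfies every constraint involving only these factors. Then $\delta(\rho_v)>\delta_0$ for some remaining factor $v$.
\end{proposition}
\begin{proof}
Suppose not, and let $y^v$ be a unit leading eigenvector of $\rho_v$. Consider a constraint $f$ on a set $I$ of remaining factors. Let $\Pi$ be the product of the commuting projections on $y^v$, for $v\in I$. Then $\|\psi-\Pi\psi\|_2^2\leq3\delta_0\leq1/2$. The contraction of $\Pi\psi$ with $f$ has norm $|f((y^v)_{v\in I})|\,\|\Pi\psi\|_2$, and that of $\psi$ is zero. Therefore
\begin{equation}\label{eq:beta}
|f((y^v)_{v\in I})|\leq r^{3/2}\sqrt{6\delta_0}\leq\beta,\qquad\mbox{where }\beta=(12r^2)^{-2}.
\end{equation}

Call a block {\em intact} if its three factors remain, and let $y,y',y''$ be the corresponding eigenvectors. By~\eqref{eq:block} and~\eqref{eq:beta},
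\[
1-\ip{y}{y'}^2=\sum_{i<j}(y_iy'_j-y_jy'_i)^2\leq r^2\beta^2/2.
\]
After a change of sign we get $\|y-y'\|_2\leq r\beta$, and likewise $\|y-y''\|_2\leq r\beta$. The last family in~\eqref{eq:block} then gives $|y_i(y_i-y_1)|\leq3r\beta$, so each $y_i$ is within $\sqrt{3r\beta}$ of either $0$ or $y_1$. Hence there is a vector $h\in\{0,1\}^r$ with $h_1=1$ such that $y,y',y''$ are all within
\[
r\sqrt{3\beta}+r\beta\leq\frac1{4r}
\]
of $y_1h$. In particular $|y_1|\geq 3/(4\sqrt r)$. We decode the block by setting $z_i=1$ if $\lambda_i(h)\neq0$, and $z_i=0$ otherwise.

If a literal of this block is false under $z$, its form takes a value at least one on $h$. On each of $y,y',y''$, the same form then has absolute value at least
\[
\frac{3}{4\sqrt r}-\frac{\sqrt r}{4r}=\frac1{2\sqrt r}.
\]
A violated clause whose variables all lie in intact blocks would thus give a constraint with absolute value at least $1/(8r^{3/2})>\beta$, which contradicts~\eqref{eq:beta}. So all these clauses are satisfied.

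By~\eqref{eq:t}, fewer than $\gamma t/60\leq\gamma N/(5\ell)$ blocks are not intact, and each meets at most $5\ell$ clauses. Any extension of the decoded assignment therefore violates fewer than $\gamma N$ clauses, a contradiction.
\end{proof}

\section{Moment bounds}\label{s:moments}
In this section we convert entanglement into a gap between moments. Let $u_1,\ldots,u_t$ be independent copies of $u$, and define
\[
w=u_1\otimes\cdots\otimes u_t,\qquad Y_\psi=\ip{w}{\psi}.
\]
The variable $Y_\psi$ is symmetric, with variance $\|\psi\|_2^2$.

\subsection{One factor}
For a density matrix $\rho$ we write $Z_\rho=u^T\rho u$, so $\E Z_\rho=1$, and we set $H(\rho)=\E[Z_\rho\log Z_\rho]$. Both encodings are chosen so that $H$ is largest at encoded assignments and decreases when $\rho$ moves away from rank one.

\begin{lemma}\label{lem:entropy}
For both encodings and every density matrix $\rho$,
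\[
H(\rho)\leq H_0-\delta(\rho)/4,
\]
and $H(\rho)=H_0$ when $\rho$ is the projection on some $h(z)$. Moreover $\E Z_\rho^2\leq r$, and
\begin{equation}\label{eq:taylor}
\E Z_\rho^{1+\epsilon}\leq\exp\left(\epsilon H(\rho)+3r\epsilon^2\right)\qquad\mbox{for }|\epsilon|\leq1/2.
\end{equation}
\end{lemma}
\begin{proof}
We first treat the Gaussian encoding. The function $H$ is convex and depends only on the eigenvalues $\sigma_1\geq\sigma_2\geq\cdots$ of $\rho$. Writing $\gamma_E$ for Euler's constant, it equals $H_0=2-\gamma_E-\log2$ at the spectrum $e_1$. At the spectra $(e_i+e_j)/2$ with $i\neq j$, the variable $Z_\rho$ is exponential and $H=1-\gamma_E\leq H_0-1/4$. If $\sigma_1\geq1/2$, then
\[
\sigma=(2\sigma_1-1)e_1+\sum_{i\geq2}2\sigma_i\,\frac{e_1+e_i}{2}.
\]
If $\sigma_1\leq1/2$, then $\sigma$ is a convex combination of the vectors $(e_i+e_j)/2$, which are the vertices of the set of probability vectors bounded by $1/2$. In both cases the total weight of these vectors is at least $\delta(\rho)$, and convexity gives the bound on $H$. Convexity also gives $\E Z_\rho^2\leq3\leq r$.

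For the Walsh encoding, let $S_1$ and $S_2$ be the Shannon entropies of the diagonal of $\rho$ in the standard basis and in the orthonormal Walsh basis. Then $H(\rho)=\log r-(S_1+S_2)/2$. All inner products between the two bases have modulus $r^{-1/2}$, and the uncertainty principle of \citet{Fran12} states in this case that
\[
S_1+S_2\geq\log r-\mathop{\mathbf{Tr}}(\rho\log\rho).
\]
The right-hand side is at least $\log r-\log\lambda_{\max}(\rho)\geq\log r+\delta(\rho)$, which gives the bound on $H$. The vector $h(z)$ is the indicator of a subgroup of size $\sqrt r$, so its Walsh transform is flat on a subgroup of the same size, as in \citep{Dono89}. For the projection on $h(z)$ we thus have
\begin{equation}\label{eq:flat}
Z_\rho=\sqrt r\ \mbox{ with probability }r^{-1/2},\qquad Z_\rho=0\ \mbox{ otherwise},
\end{equation}
and $H(\rho)=H_0$. Also $Z_\rho\leq\|u\|_2^2=r$ for all $\rho$, so $\E Z_\rho^2\leq r$.

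Finally, $x^{1+\epsilon}\log^2x\leq3(1+x^2)$ for $x>0$ and $|\epsilon|\leq1/2$. The second derivative of $\epsilon\mapsto\E Z_\rho^{1+\epsilon}$ is therefore at most $6r$ on this interval. Taylor's formula gives $\E Z_\rho^{1+\epsilon}\leq1+\epsilon H(\rho)+3r\epsilon^2$, which implies~\eqref{eq:taylor}.
\end{proof}

\subsection{Products}
We now contract the factors one at a time. The constraints on the other factors survive each contraction, so Proposition~\ref{prop:entangled} supplies a new entangled factor at each of the first $\gamma t/60$ steps.

\begin{proposition}\label{prop:product}
Let $\alpha>1$ and $\Lambda,\kappa>0$, and suppose $\E Z_\rho^\alpha\leq\Lambda e^{-\kappa\delta(\rho)}$ for all density matrices $\rho$. If the formula is $\gamma$-unsatisfiable, then every unit tensor $\psi\in V_0$ satisfies
\[
\E|Y_\psi|^{2\alpha}\leq\Lambda^te^{-4\kappa\eta t}.
\]
\end{proposition}
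\begin{proof}
Let $M_j$ be the supremum of $\E|Y_\psi|^{2\alpha}$ over all sets of $t-j$ factors and all tensors $\psi$ of norm at most one on these factors which satisfy the constraints involving only them. Here $Y_\psi$ is formed with the vectors $u_v$ of these factors. We have $M_t=1$.

Take such a unit tensor with $j<t$, pick one of its factors $v$, and contract it with $u_v$. The resulting tensor $\psi'$ satisfies all constraints on the other $t-j-1$ factors, and $\|\psi'\|_2^2=u_v^T\rho_vu_v$. Conditioning on $u_v$ and using homogeneity, we get
\[
\E|Y_\psi|^{2\alpha}\leq M_{j+1}\E Z_{\rho_v}^\alpha\leq M_{j+1}\Lambda e^{-\kappa\delta(\rho_v)}.
\]
Thus $M_j\leq\Lambda M_{j+1}$ for all $j$. When $j<\gamma t/60$, Proposition~\ref{prop:entangled} lets us choose $v$ with $\delta(\rho_v)>\delta_0$, so $M_j\leq\Lambda e^{-\kappa\delta_0}M_{j+1}$. We multiply these inequalities and use $\gamma\delta_0/60=4\eta$.
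\end{proof}

We apply this with an exponent just above two. Set
\begin{equation}\label{eq:theta}
\epsilon=\frac{\eta}{12r},\qquad\theta=e^{-\epsilon\eta t/4},\qquad s_0=e^{(H_0-\eta/2)t},
\end{equation}
and fix an integer $s\in[s_0,3s_0]$. Note that $1\leq s_0\leq r^t$. The number $s$ separates the two cases in the following sense.

\begin{corollary}\label{cor:gap}
If the formula is $\gamma$-unsatisfiable, then $s^{-\epsilon}\E|Y_\psi|^{2+2\epsilon}\leq\theta$ for all unit tensors $\psi\in V_0$. If it is satisfiable, then $s^{\epsilon}\E|Y_{\psi^*}|^{2-2\epsilon}\leq2\theta$.
\end{corollary}
\begin{proof}
We have $3r\epsilon^2=\epsilon\eta/4$. By Lemma~\ref{lem:entropy}, Proposition~\ref{prop:product} applies with $\alpha=1+\epsilon$, $\kappa=\epsilon/4$ and $\Lambda=e^{\epsilon(H_0+\eta/4)}$. It gives
\[
\E|Y_\psi|^{2+2\epsilon}\leq e^{\epsilon(H_0-3\eta/4)t}=s_0^\epsilon\theta.
\]
The variable $Y_{\psi^*}^2$ is a product of $t$ independent variables $Z_\rho$, each with $H(\rho)=H_0$. Using~\eqref{eq:taylor} at $-\epsilon$, we get
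\[
\E|Y_{\psi^*}|^{2-2\epsilon}\leq e^{-\epsilon(H_0-\eta/4)t}=s_0^{-\epsilon}\theta.
\]
We conclude with $s_0^\epsilon\leq s^\epsilon\leq2s_0^\epsilon$.
\end{proof}

\section{Sections of the $\ell_1$ ball}
We now construct the subspace, first in $L_1$, then in $\ell_1^n$, and finally as one half of an orthogonal splitting. Throughout this section we assume that $\theta$ is below a sufficiently small absolute constant.

\subsection{Independent sums}
Let $J=r^t$ and let $V=V_0^J$ be the direct sum of $J$ copies of $V_0$. The copies are only needed to bound the Banach--Mazur distance. With independent copies $w^{ij}$ of $w$, we define a random vector $U\in\reals^{Jr^t}$ by
\begin{equation}\label{eq:U}
\ip{U}{y}=\frac1{\sqrt s}\sum_{i=1}^J\sum_{j=1}^s\ip{w^{ij}}{\psi_i},\qquad y=(\psi_1,\ldots,\psi_J).
\end{equation}
It satisfies $\E\ip{U}{y}^2=\|y\|_2^2$.

\begin{lemma}\label{lem:sums}
If the formula is $\gamma$-unsatisfiable, then every unit vector $y\in V$ satisfies
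\[
\left|\E|\ip{U}{y}|-\sqrt{2/\pi}\right|\leq C_1\sqrt\theta,
\]
where $C_1$ is an absolute constant. If it is satisfiable, there are orthonormal vectors $y^1,\ldots,y^J\in V$ such that
\[
\E|\ip{U}{y^i}|\leq\sqrt{2\theta}\qquad\mbox{and}\qquad\E\Big|\Big\langle U,\sum_{i=1}^J\pm y^i\Big\rangle\Big|\geq\frac{\sqrt J}{2}
\]
for all $i$ and all choices of signs. With the Walsh encoding, we also have $\Prob[\ip{U}{y^1}\neq0]\leq3\theta$.
\end{lemma}
\begin{proof}
We use the following form of the Berry--Esseen theorem \citep[Ch.~5]{Petr95}. If $X_i$ are independent centered variables whose variances add up to one, and $0<\epsilon\leq1/2$, then the distribution functions of $\sum_iX_i$ and of a standard Gaussian differ by at most $C_0\sum_i\E|X_i|^{2+2\epsilon}$. The constant $C_0$ is absolute, and in particular independent of $\epsilon$.

In the unsatisfiable case, Corollary~\ref{cor:gap} bounds the corresponding sum for~\eqref{eq:U} by $\theta\sum_i\|\psi_i\|_2^{2+2\epsilon}\leq\theta$. We write $\E|X|=\int_0^\infty\Prob[|X|>x]\,dx$, both for $\ip Uy$ and for the Gaussian. The two integrals differ by at most $2C_0\sqrt\theta$ on $[0,\theta^{-1/2}]$. Beyond this interval, each is at most $\sqrt\theta$ by Chebyshev's inequality. This proves the first claim.

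In the satisfiable case, let $y^i$ have $\psi^*$ in position $i$ and zero elsewhere. Then $\ip{U}{y^i}=s^{-1/2}\sum_jY_j$, where the $Y_j$ are independent copies of $Y_{\psi^*}$. Conditioning on their absolute values, symmetry and Jensen's inequality give
\[
\E|\ip{U}{y^i}|^{2-2\epsilon}\leq\E\Big(\frac1s\sum_{j=1}^sY_j^2\Big)^{1-\epsilon}\leq s^\epsilon\E|Y_{\psi^*}|^{2-2\epsilon}\leq2\theta.
\]
Hence $\E|\ip{U}{y^i}|\leq(2\theta)^{1/(2-2\epsilon)}\leq\sqrt{2\theta}$.

Next, $X=\ip{U}{\sum_i\pm y^i}$ is a sum of $Js$ independent copies of $Y_{\psi^*}/\sqrt s$. Lemma~\ref{lem:entropy} shows that $\E Y_{\psi^*}^4\leq r^t=J$, so $\E X^2=J$ and $\E X^4\leq4J^2$. H\"older's inequality yields
\[
\E|X|\geq(\E X^2)^{3/2}(\E X^4)^{-1/2}\geq\sqrt J/2.
\]
With the Walsh encoding,~\eqref{eq:flat} gives $\Prob[Y_{\psi^*}\neq0]=e^{-H_0t}$. A union bound then shows $\Prob[\ip{U}{y^1}\neq0]\leq3e^{-\eta t/2}\leq3\theta$.
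\end{proof}

\subsection{Sampling}
A standard empirical process bound transfers these estimates to finitely many coordinates.

\begin{lemma}\label{lem:sample}
Let $p\geq1$, let $U$ be any random vector, and let $T$ be a matrix whose $n$ rows are independent copies of $U$. Then
\[
\E\sup_{\|y\|_2\leq1}\left|\|Ty\|_{L_p}^p-\E|\ip Uy|^p\right|\leq4p\left(\frac{\E\|U\|_2^{2p}}{n}\right)^{1/2}.
\]
\end{lemma}
\begin{proof}
Write $U_i$ for the rows. For $\|y\|_2\leq1$, the quantity $|\ip{U_i}{y}|^p$ is a $p$-Lipschitz function of $\|U_i\|_2^{p-1}\ip{U_i}{y}$ which vanishes at zero. Symmetrization and the contraction principle \citep[Lem.~6.3 and Th.~4.12]{Ledo91} bound the left-hand side by
\[
\frac{4p}{n}\E\Big\|\sum_{i=1}^n\pm\|U_i\|_2^{p-1}U_i\Big\|_2,
\]
where the signs are independent and uniform. The Cauchy--Schwarz inequality gives the result.
\end{proof}

Both encodings satisfy $(\E\|u\|_2^{2p})^{1/2p}\leq\sqrt{2pr}$. By the triangle inequality, the vector in~\eqref{eq:U} therefore satisfies
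\begin{equation}\label{eq:Umoment}
(\E\|U\|_2^{2p})^{1/2p}\leq Js\,(2pr)^{t/2}.
\end{equation}
We take $n=2r^{30t}$. By~\eqref{eq:eta} and~\eqref{eq:theta}, $\log(1/\theta)$ is an absolute multiple of $\gamma^2t/r^{23}$. Together with~\eqref{eq:t}, this gives
\begin{equation}\label{eq:size}
\frac{N}{\ell}\leq\log n\leq\frac{372\,N\log r}{\ell}\qquad\mbox{and}\qquad\theta\leq n^{-c_0\gamma^2/r^{24}},
\end{equation}
where $c_0>0$ is an absolute constant.

\begin{proposition}\label{prop:W}
A randomized algorithm, running in time $n^{O(1)}$ with an absolute exponent, outputs a rational basis of a subspace $W\subset\reals^n$ with $\dim W\leq\sqrt n$, such that the following hold with probability at least $0.95$.
\begin{itemize}
\item[(i)] If the formula is $\gamma$-unsatisfiable, then every $x\in W$ satisfies
\[
\left|\|x\|_{L_1}-\sqrt{2/\pi}\,\|x\|_{L_2}\right|\leq C_2\sqrt\theta\,\|x\|_{L_2},
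\]
where $C_2$ is an absolute constant.
\item[(ii)] If it is satisfiable, then $d(W)\geq1/(6\sqrt\theta)$. With the Walsh encoding, $W$ also contains a nonzero vector of cardinality at most $300\,\theta n$.
\end{itemize}
\end{proposition}
\begin{proof}
We draw $T$ as in Lemma~\ref{lem:sample} and set $W=TV$, so $\dim W\leq r^{2t}\leq\sqrt n$. For $p\in\{1,2\}$, the right-hand side of~\eqref{eq:Umoment} is at most $r^{5t}$. By Markov's inequality, with probability at least $0.99$ both suprema in Lemma~\ref{lem:sample} are then at most $r^{-t}\leq\theta/2$.

The scalar $s^{-1/2}$ does not affect $W$, so $W$ is rational for the Walsh encoding. For the Gaussian encoding we generate each Gaussian variable to accuracy $2^{-n}$. With probability at least $0.99$ they are all bounded by $n$. Since $t\leq\log n$, rounding then changes $T$ by $e^{-\Omega(n)}$ in operator norm. In both cases, we obtain
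\begin{equation}\label{eq:uniform}
\left|\|Ty\|_{L_1}-\E|\ip Uy|\right|\leq\theta\qquad\mbox{and}\qquad\left|\|Ty\|_{L_2}^2-1\right|\leq\theta
\end{equation}
for all unit vectors $y$. Claim (i) follows from~\eqref{eq:uniform} and Lemma~\ref{lem:sums}.

In the satisfiable case, the vectors $x^i=Ty^i$ satisfy $\|x^i\|_{L_1}\leq2\sqrt\theta$, and $\|\sum_i\pm x^i\|_{L_1}\geq\sqrt J/3$ for all signs. The parallelogram law, applied to a Euclidean norm achieving $d(W)$, gives
\[
\min_\pm\Big\|\sum_{i=1}^J\pm x^i\Big\|_{L_1}^2\leq d(W)^2\sum_{i=1}^J\|x^i\|_{L_1}^2.
\]
Hence $d(W)\geq1/(6\sqrt\theta)$. With the Walsh encoding, the expected cardinality of $x^1$ is at most $3\theta n$, so its cardinality is at most $300\,\theta n$ with probability at least $0.99$. It is nonzero by~\eqref{eq:uniform}.
\end{proof}

\subsection{Completing the decomposition}
The subspace $W$ has small dimension. Adding random directions brings it to dimension $n/2$, and keeps both halves well spread whenever $W$ is.

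\begin{lemma}\label{lem:complete}
There is an absolute constant $K$ with the following property. Let $n=2m$ be large, and let $W\subset\reals^n$ be given by a rational basis, with $\dim W\leq\sqrt n$. A randomized polynomial time algorithm outputs a rational matrix $A\in\reals^{m\times n}$ whose nullspace $E$ contains $W$. With probability at least $0.99$, this matrix has rank $m$ and, if $\Delta(W)\leq4/3$, the pair $(E,E^\perp)$ is a $K$-Kashin decomposition.
\end{lemma}
\begin{proof}
Write $P_X$ for the orthogonal projection on a subspace $X$. We take $A=G(\idm-P_W)$, where $G$ is an $m\times n$ standard Gaussian matrix. Then $E\supset W$, and $E^\perp$ is a uniformly random subspace of $W^\perp$ of dimension $m$.

Suppose $\Delta(W)\leq4/3$. For $x\in W$ and a set $I$ of at most $n/400$ coordinates, we have
\[
\tfrac34\sqrt n\,\|x\|_2\leq\|x\|_1\leq\tfrac1{20}\sqrt n\,\|x\|_2+\sqrt n\,\|x_{I^c}\|_2,
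\]
so $\|x_I\|_2^2\leq0.51\|x\|_2^2$. By transposition, $\|P_Wx\|_2^2\leq0.51\|x\|_2^2$ for every $x$ supported on $I$.

For a fixed unit vector $x$, concentration for random projections \citep{Dasg03} gives
\begin{equation}\label{eq:JL}
\left|\|P_{E^\perp}x\|_2^2-\tfrac12\|(\idm-P_W)x\|_2^2\right|\leq\tfrac1{40}
\end{equation}
with probability at least $1-2e^{-c_1n}$, for an absolute constant $c_1>0$. Let $\nu=\lfloor c_2n\rfloor$, where the absolute constant $c_2\leq1/400$ is so small that $\binom n\nu9^\nu\leq e^{c_1n/2}$. We take a union bound over $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $\nu$. The norm of a quadratic form is at most twice its largest absolute value on such a net. So, with probability $1-o(1)$, inequality~\eqref{eq:JL} holds with $1/20$ on the right for all unit vectors of cardinality at most $\nu$. For these vectors we get
\[
0.195\leq\|P_{E^\perp}x\|_2^2\leq0.55.
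\]

We now round $G$ to accuracy $2^{-n}$. The matrix $A$ becomes rational and still vanishes on $W$. With probability $1-o(1)$, all $m$ singular values of the restriction of $G$ to $W^\perp$ are at least one. Rounding then preserves the rank and changes $P_E$ by $e^{-\Omega(n)}$. We conclude that both $Q=P_E$ and $Q=P_{E^\perp}$ satisfy $\|Qx\|_2\geq\|x\|_2/3$ on vectors of cardinality at most $\nu$.

Finally, let $Qx=0$ and write $x=x'+x''$, where $x'$ keeps the $\nu$ coefficients of largest magnitude. Then $\|x''\|_2\leq\|x\|_1/\sqrt\nu$, and $\|x'\|_2\leq3\|Qx''\|_2\leq3\|x''\|_2$. Thus $\|x\|_2\leq4\|x\|_1/\sqrt\nu$ on both $E$ and $E^\perp$, and we can take $K=4\sqrt{2/c_2}$.
\end{proof}

\section{Hardness bounds}
It remains to choose the block size $\ell$. By~\eqref{eq:size}, larger blocks make the reduction faster and the gap smaller. In what follows, algorithms may be randomized with error at most $1/3$, and $K$ is the constant of Lemma~\ref{lem:complete}.

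\subsection{Testing Kashin decompositions}

\begin{theorem}\label{th:eth}
Assume randomized ETH, and let the absolute constant $C$ in~\eqref{eq:g} be large enough. No polynomial time algorithm, given a rational matrix $A\in\reals^{m\times n}$ of rank $m$ with $n=2m$ and nullspace $E$, distinguishes the following cases.
\begin{itemize}
\item[(a)] The pair $(E,E^\perp)$ is a $K$-Kashin decomposition.
\item[(b)] We have $d(E)\geq g(n)$, and hence $\Delta(E)\geq g(n)$.
\end{itemize}
\end{theorem}
\begin{proof}
Given a 3-CNF instance with $L$ clauses, we apply Theorem~\ref{th:pcp} and use the Gaussian encoding with $\ell=\lceil(\log L)^{a+1}\rceil$. For large $L$,~\eqref{eq:size} gives
\[
\sqrt L\leq\log n=O\left(\frac{L\log\log L}{\log L}\right).
\]
In particular $r=O((\log\log n)^{a+1})$. If $C\geq24(a+1)+1$, the second part of~\eqref{eq:size} shows that
\begin{equation}\label{eq:thetag}
\theta\leq g(n)^{-4}
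\end{equation}
for large $L$.

We apply Proposition~\ref{prop:W} and then Lemma~\ref{lem:complete}. With probability at least $0.9$, both succeed. If the instance is unsatisfiable, then $\Delta(W)\leq\sqrt{\pi/2}+o(1)\leq4/3$, so we are in case (a). If it is satisfiable, then $d(E)\geq d(W)\geq g(n)$, so we are in case (b). A polynomial time test, repeated a constant number of times, would therefore decide the instance in time $n^{O(1)}=2^{o(L)}$. This contradicts randomized ETH.
\end{proof}

The theorem applies in particular to any upper bound on $\Delta(E)$ which is computable in polynomial time, whether or not it comes from a convex relaxation. Under randomized ETH, such a bound is at least $g(n)/2$ on some $K$-Kashin decomposition of $\reals^n$, for infinitely many $n$.

\subsection{Consequences for sparse recovery}
A large distortion only means that the nullspace contains an approximately sparse vector. With constant block size, the Walsh encoding produces an exactly sparse one, and the gap becomes a power of $n$.

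\begin{theorem}\label{th:gap}
Assume randomized Gap-ETH. For every $\tau\geq1$ there is a $c>0$ with the following property. No algorithm running in time $O(b^\tau)$ on inputs of length $b$, given a rational matrix $A\in\reals^{m\times n}$ of rank $m$ with $n=2m$ and nullspace $E$, distinguishes the following cases.
\begin{itemize}
\item[(a)] The pair $(E,E^\perp)$ is a $K$-Kashin decomposition.
\item[(b)] The subspace $E$ contains a nonzero vector of cardinality at most $n^{1-c}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\gamma$ and $c_*$ be the constants in Gap-ETH. We use the Walsh encoding with a constant $k$, so $\ell=k^2$ and $r=4^k$. By~\eqref{eq:size}, $\log n=O(N/k)$ with an absolute implied constant. The running time and output length of the reduction are $n^{O(1)}$, with absolute exponents. We can thus fix $k=k(\tau)$ so that the reduction, followed by a constant number of runs of the test, takes time $O(2^{c_*N})$.

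With this choice,~\eqref{eq:size} gives $\theta\leq n^{-2c}$ for some $c>0$, so $300\,\theta n\leq n^{1-c}$ for large $N$. By Proposition~\ref{prop:W} and Lemma~\ref{lem:complete}, with probability at least $0.9$, a $\gamma$-unsatisfiable formula leads to case (a) and a satisfiable formula leads to case (b). The test would therefore contradict randomized Gap-ETH.
\end{proof}

In case (a), the linear program~\eqref{eq:l1} recovers all signals of cardinality less than $n/(4K^2)$, which is optimal up to a constant. In case (b), two different signals of cardinality at most $n^{1-c}$ produce the same observations, so every decoder fails on one of them. Case (b) also implies $\Delta(E)\geq n^{c/2}$. Under randomized Gap-ETH, every polynomial time upper bound on the distortion thus loses a power of $n$ on Kashin decompositions in infinitely many dimensions. The exponent we obtain depends on the running time, and is much smaller than the exponent $1/4$ achieved in \citep{dAsp11}.

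\subsection{Other norms}\label{ss:other}
Because the distortion is bounded in case (a), the gap passes to other exponents by interpolation.

\begin{corollary}\label{cor:p}
Assume randomized ETH and fix $1\leq p<2$. For a large enough absolute constant $C$ in~\eqref{eq:g}, no polynomial time algorithm distinguishes rational subspaces $E\subset\reals^n$ of dimension $n/2$ on which $\max\|x\|_{L_2}/\|x\|_{L_p}$ is at most $K$ from those on which it is at least $g(n)$.
\end{corollary}
\begin{proof}
H\"older's inequality gives $\|x\|_{L_1}\leq\|x\|_{L_p}\leq\|x\|_{L_1}^{2/p-1}\|x\|_{L_2}^{2-2/p}$. The maximum therefore lies between $\Delta(E)^{2/p-1}$ and $\Delta(E)$. We apply Theorem~\ref{th:eth}, and increase $C$ by one to absorb the exponent $2/p-1$ for large $n$.
\end{proof}

\citet{Bhat26} asks for hardness results covering all fixed $p<2$. Corollary~\ref{cor:p} provides one against polynomial time algorithms. It does not exclude quasipolynomial time algorithms, as his intended application requires.

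In small dimension, we can replace the constant $K$ by an almost isometric estimate, as in Dvoretzky's theorem. We can also treat exponents above two.

\begin{theorem}\label{th:other}
Assume randomized ETH, and let the absolute constant $C$ in~\eqref{eq:g} be large enough. Neither of the following problems can be solved in polynomial time, given a rational basis of a subspace $W\subset\reals^n$ with $\dim W\leq\sqrt n$.
\begin{itemize}
\item[(i)] Distinguish the case $d(W)\geq g(n)$ from the case where every $x\in W$ satisfies
\[
\left|\|x\|_{L_1}-\sqrt{2/\pi}\,\|x\|_{L_2}\right|\leq\|x\|_{L_2}/g(n).
\]
\item[(ii)] For any fixed $q>2$, distinguish the case where $\|x\|_{L_q}\geq g(n)\|x\|_{L_2}$ for some nonzero $x\in W$ from the case where $\|x\|_{L_q}\leq K_q\|x\|_{L_2}$ for all $x\in W$. Here $K_q$ is a constant depending only on $q$.
\end{itemize}
\end{theorem}
\begin{proof}
We use the same formula and encoding as in the proof of Theorem~\ref{th:eth}. Claim (i) follows from Proposition~\ref{prop:W} and~\eqref{eq:thetag}.

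For (ii), let $\xi,\xi'$ be independent standard Gaussian variables and set $\mu=\E|\xi|^q$. By strict convexity, there is a $\kappa=\kappa(q)\in(0,1)$ such that
\[
\E\left(\frac{\xi^2+\xi'^2}{2}\right)^{q/2}=\mu(1-\kappa)\geq1.
\]
The convex decomposition in the proof of Lemma~\ref{lem:entropy} gives $\E Z_\rho^{q/2}\leq\mu(1-\kappa\delta(\rho))\leq\mu e^{-\kappa\delta(\rho)}$. Set $B=\mu^te^{-4\kappa\eta t}\geq1$. In the unsatisfiable case, Proposition~\ref{prop:product} shows that $\E|Y_\psi|^q\leq B$ for all unit tensors $\psi\in V_0$. In the satisfiable case, $\E|Y_{\psi^*}|^q=\mu^t$.

We now define $U$ by~\eqref{eq:U} with $J=1$ and with an integer $s$ between $B^{2/(q-2)}$ and $3B^{2/(q-2)}$. For independent symmetric variables $X_j$ whose variances add up to one, the inequality of \citet{Rose70} reads
\[
\sum_j\E|X_j|^q\leq\E\Big|\sum_jX_j\Big|^q\leq R_q\Big(1+\sum_j\E|X_j|^q\Big),
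\]
where $R_q$ depends only on $q$. For $\ip U\psi$, the sum of $q$th moments equals $s^{1-q/2}\E|Y_\psi|^q$. In the unsatisfiable case we thus have $\E|\ip U\psi|^q\leq2R_q$ for all unit tensors $\psi\in V_0$. In the satisfiable case,
\[
\E|\ip{U}{\psi^*}|^q\geq3^{1-q/2}e^{4\kappa\eta t}.
\]

Since $s\leq r^{O_q(t)}$, Lemma~\ref{lem:sample} and~\eqref{eq:Umoment} show that $n=r^{C_qt}$ samples, for a large enough integer $C_q$, preserve the second and $q$th moments of all unit tensors up to an additive error $1/4$, with probability at least $0.99$. We round as in Proposition~\ref{prop:W} and set $W=TV_0$. In the unsatisfiable case, the ratio $\|x\|_{L_q}/\|x\|_{L_2}$ is bounded on $W$ by a constant $K_q$. In the satisfiable case, it is at least $n^{c_q/r^{12}}$ at $x=T\psi^*$, for some $c_q>0$ and all large $L$. This exceeds $g(n)$ for large $L$. As before, $n^{O(1)}=2^{o(L)}$, so a polynomial time test would contradict randomized ETH.
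\end{proof}

The largest ratio in (ii) is the $L_2\to L_q$ norm of the orthogonal projection on $W$. For $q=4$, Theorem~\ref{th:other} raises the factor $2^{(\log n)^{1/2-\epsilon}}$ of \citet{Bara12} to $n^{1/(\log\log n)^C}$, at the price of a randomized reduction, and does so with a bounded norm on the smaller side of the gap.

{\small
\begin{thebibliography}{99}

\bibitem[Aaronson et~al.(2009)]{Aaro09}
S.~Aaronson, S.~Beigi, A.~Drucker, B.~Fefferman, and P.~Shor. The power of unentanglement. {\em Theory of Computing}, 5:1--42, 2009.

\bibitem[Bandeira et~al.(2013)]{Band13}
A.~S. Bandeira, E.~Dobriban, D.~G. Mixon, and W.~F. Sawin. Certifying the restricted isometry property is hard. {\em IEEE Trans. Inform. Theory}, 59(6):3448--3450, 2013.

\bibitem[Barak et~al.(2012)]{Bara12}
B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer, and Y.~Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In {\em STOC}, 2012.

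\bibitem[Bhattiprolu(2026)]{Bhat26}
V.~Bhattiprolu. Inapproximability of $\ell_1\to\ell_2$ subspace distortion. arXiv:2611.22531, 2026.

\bibitem[Blier and Tapp(2009)]{Blie09}
H.~Blier and A.~Tapp. All languages in NP have very short quantum proofs. In {\em ICQNM}, 2009.

\bibitem[Brand\~ao and Harrow(2016)]{Bran16}
F.~Brand\~ao and A.~Harrow. Product-state approximations to quantum states. {\em Comm. Math. Phys.}, 342:47--80, 2016.

\bibitem[Dasgupta and Gupta(2003)]{Dasg03}
S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. {\em Random Structures Algorithms}, 22(1):60--65, 2003.

\bibitem[d'Aspremont(2011)]{dAsp11}
A.~d'Aspremont. Sparse recovery, Kashin decomposition and conic programming. arXiv preprint, January 2011.

\bibitem[Dinur(2007)]{Dinu07}
I.~Dinur. The PCP theorem by gap amplification. {\em J. ACM}, 54(3), 2007.

\bibitem[Dinur(2016)]{Dinu16}
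I.~Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

\bibitem[Donoho and Stark(1989)]{Dono89}
D.~L. Donoho and P.~B. Stark. Uncertainty principles and signal recovery. {\em SIAM J. Appl. Math.}, 49(3):906--931, 1989.

\bibitem[Feige(1998)]{Feig98}
U.~Feige. A threshold of $\ln n$ for approximating set cover. {\em J. ACM}, 45(4):634--652, 1998.

\bibitem[Frank and Lieb(2012)]{Fran12}
R.~L. Frank and E.~H. Lieb. Entropy and the uncertainty principle. {\em Ann. Henri Poincar\'e}, 13:1711--1717, 2012.

\bibitem[Harrow and Montanaro(2013)]{Harr13}
A.~Harrow and A.~Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. {\em J. ACM}, 60(1), 2013.

\bibitem[Impagliazzo et~al.(2001)]{Impa01}
R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? {\em J. Comput. System Sci.}, 63(4):512--530, 2001.

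\bibitem[Jozsa et~al.(1994)]{Jozs94}
R.~Jozsa, D.~Robb, and W.~K. Wootters. Lower bound for accessible information in quantum mechanics. {\em Phys. Rev. A}, 49:668--677, 1994.

\bibitem[Kashin(1977)]{Kash77}
B.~S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. {\em Izv. Akad. Nauk SSSR Ser. Mat.}, 41(2):334--351, 1977.

\bibitem[Kashin and Temlyakov(2007)]{Kash07}
B.~S. Kashin and V.~N. Temlyakov. A remark on compressed sensing. {\em Math. Notes}, 82:748--755, 2007.

\bibitem[Koiran and Zouzias(2014)]{Koir14}
P.~Koiran and A.~Zouzias. Hidden cliques and the certification of the restricted isometry property. {\em IEEE Trans. Inform. Theory}, 60(8):4999--5006, 2014.

\bibitem[Ledoux and Talagrand(1991)]{Ledo91}
M.~Ledoux and M.~Talagrand. {\em Probability in Banach Spaces}. Springer, 1991.

\bibitem[Manurangsi(2017)]{Manu17}
P.~Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In {\em STOC}, 2017.

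\bibitem[Manurangsi and Raghavendra(2017)]{MaRa17}
P.~Manurangsi and P.~Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In {\em ICALP}, 2017.

\bibitem[Natarajan and Wu(2014)]{Nata14}
A.~Natarajan and Y.~Wu. Computational complexity of certifying restricted isometry property. In {\em APPROX/RANDOM}, 2014.

\bibitem[Petrov(1995)]{Petr95}
V.~V. Petrov. {\em Limit Theorems of Probability Theory}. Oxford University Press, 1995.

\bibitem[Rosenthal(1970)]{Rose70}
H.~P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. {\em Israel J. Math.}, 8:273--303, 1970.

\bibitem[Szarek(2010)]{Szar10}
S.~J. Szarek. Convexity, complexity, and high dimensions. In {\em International Congress of Mathematicians (Madrid, 2006)}, vol.~II, pages 1599--1621. Cited with the date used in \citep{dAsp11}.

\bibitem[Tillmann and Pfetsch(2014)]{Till14}
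A.~M. Tillmann and M.~E. Pfetsch. The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. {\em IEEE Trans. Inform. Theory}, 60(2):1248--1259, 2014.

\bibitem[Wang et~al.(2016)]{Wang16}
T.~Wang, Q.~Berthet, and Y.~Plan. Average-case hardness of RIP certification. In {\em NIPS}, 2016.

\bibitem[Weed(2018)]{Weed18}
J.~Weed. Approximately certifying the restricted isometry property is hard. {\em IEEE Trans. Inform. Theory}, 64(8):5488--5497, 2018.

\end{thebibliography}}
\end{document}
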